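\documentclass[a4paper,prl,twocolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MBL}{\mathcal{M}_{\mathrm{BL}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Source dependence in entanglement swapping:\\
nonlocality from two Werner states of visibility 0.682}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical explanation of entanglement swapping may have to correlate two sources that are independent in the laboratory. For the standard experiment with two Werner states of visibility $v$, Chaves, Kueng, Brask and Gross found the required correlation to be $\max(2v^2-1,0)$. It vanishes exactly when each state stops violating the CHSH inequality. Here we show that other swapping experiments tolerate more noise. If the middle party chooses among finitely many locally rotated Bell measurements, then for $v\geq0.682$ no correlation between the sources suffices. If the middle party has no input, and each source also distributes a classical random string, a correlation of at least $2v^2-0.93$ can be forced. A single Werner state has a local model for all projective measurements up to $v=0.6875$. Swapping therefore withstands more white noise than any projective Bell test on either source. The proofs are analytic and rest on a handedness of the Bell measurement.
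\end{abstract}

\maketitle

In an entanglement swapping experiment \cite{Zukowski}, one source connects Alice to Bob and another connects Bob to Charlie. Bob measures his two particles jointly. The causal structure suggests an assumption beyond those of Bell's theorem, called \emph{bilocality}: the hidden variables of the two sources are independent \cite{BGP,BRGP}.

Chaves, Kueng, Brask and Gross \cite{CKBG} asked how far this assumption must be relaxed to account for quantum predictions, and introduced a measure $\MBL$ of the dependence between the sources. They applied it to two copies of the Werner state
\begin{equation*}
\varrho_v=v\,|\Psi^-\rangle\langle\Psi^-|+(1-v)\,\mathbb{I}/4 ,
\end{equation*}
with a fixed Bell measurement for Bob and two settings each for Alice and Charlie. Numerically, they obtained
\begin{equation}
\min\MBL=\max(2v^2-1,0). \label{eq:old}
\end{equation}
Analytic inequalities for correlated sources were given later \cite{Polynomial}.

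The threshold $v=1/\sqrt2$ in \eqref{eq:old} is that of a CHSH test on one source. This raises the question of whether the joint measurement adds any resistance to white noise (see \cite{BRGP,Review}). Studies of the standard bilocality inequality found violations only when one of the sources violates CHSH \cite{GisinMei,Andreoli}. Tests based on the elegant joint measurement need higher visibilities \cite{EJM}. Lifting bipartite Bell inequalities to the network reproduces their single-source thresholds \cite{Star}. The benchmark is thus set by the results of Designolle \emph{et al.} \cite{Designolle}, improving on \cite{Hirsch}: under projective measurements, $\varrho_v$ is nonlocal above $v\approx0.696$ and has a local hidden variable (LHV) model for
\begin{equation}
v\leq v_{\mathrm L}:=0.6875 . \label{eq:local}
\end{equation}

Werner states in the range \eqref{eq:local} are known to become nonlocal in stars with many sources \cite{Sen,Networks}, or when two parties share many copies \cite{Palazuelos,Teleportation}. They also violate a different notion of locality in broadcasting experiments \cite{Broadcast}. For other kinds of noise, a third observer is known to help \cite{Third}. To our knowledge, no swapping experiment with two sources in the range \eqref{eq:local} was known to violate even bilocality.

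In this paper we construct one. The construction has three ingredients. (i) The three correlators read out by a Bell measurement have a fixed product, which a classical Bob must respect. (ii) This yields two Bell expressions whose optimal classical strategies differ. (iii) A geometric inequality shows that no strategy does well in both. We obtain a linear Bell inequality that is violated for $v\geq0.682$, and from it an experiment in which \eqref{eq:old} is replaced by the lower bound $2v^2-0.93$. We also give classical models that limit further improvements. Proofs are in the Appendix.

\textit{Swapping experiments and the measure of source dependence---}Let the sources emit $\varrho_{v_1}$ and $\varrho_{v_2}$, and write $V=v_1v_2$. Alice measures $A_x=x\cdot\sigma$ and Charlie measures $C_z=-z\cdot\sigma$, where $x,z$ are unit vectors. We regard $x$ and $-x$ as one setting with the outcomes exchanged, and likewise for $z$.

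A \emph{rotated Bell measurement} is specified by a pair $y=(n,n')$ of right-handed orthonormal frames. It measures the commuting observables
\begin{equation*}
B^k=-(n_k\cdot\sigma)\otimes(n'_k\cdot\sigma),\qquad k=1,2,3 .
\end{equation*}
Their product is the identity, so Bob's outcome lies in
\begin{equation*}
\T=\{b\in\{\pm1\}^3: b_1b_2b_3=1\}.
\end{equation*}
The only nonvanishing correlators are
\begin{equation}
E_k(x,z):=\langle A_xB^kC_z\rangle=V\,(x\cdot n_k)(z\cdot n'_k). \label{eq:quantum}
\end{equation}

In a classical model the inputs are independent of the hidden variables. With finitely many inputs, a model is a distribution $q$ over deterministic response tables for the three parties. Let $\alpha$ and $\gamma$ denote the tables of Alice and Charlie, and let $q^{ac},q^a,q^c$ be the corresponding marginals. The measure of Ref.~\cite{CKBG} is
\begin{equation}
\MBL=\sum_{\alpha,\gamma}\bigl|q^{ac}_{\alpha\gamma}-q^a_\alpha q^c_\gamma\bigr| . \label{eq:MBL}
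\end{equation}
It vanishes for independent sources. Allowing arbitrary $q$ gives all tripartite LHV models.

\textit{The handedness of a Bell measurement---}A frame $n$ defines a regular tetrahedron with vertices $x_t=\sum_kt_kn_k/\sqrt3$, $t\in\T$. Define $z_t$ from $n'$ in the same way, and set
\begin{equation}
S^{\mathrm{tet}}_y=\frac1{16}\sum_{k}\sum_{t,t'\in\T}t_kt'_k\,E_k(x_t,z_{t'}). \label{eq:tet}
\end{equation}
The quantum value is $V$. The coefficients on each side are those of Gisin's elegant Bell inequality \cite{Elegant}.

A deterministic strategy for Alice is a function $A:S^2\to\{\pm1\}$ with $A(-x)=-A(x)$. Call a tetrahedron \emph{even} for $A$ if the product of the four values on it is $+1$, and \emph{odd} otherwise. An odd tetrahedron carries a sign, which we think of as a handedness. When both tetrahedra are odd, Bob can score $3/4$ if their signs agree. If the signs differ, the condition $b_1b_2b_3=1$ limits him to $1/4$. This condition is the operator identity behind the Mermin--Peres square \cite{Mermin}.

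The sources do not know Bob's frames, so they cannot arrange for the signs to agree. We show that, averaged over the frames, the classical score is at most
\begin{equation}
\frac12-\frac{e(A)\,e(C)}6 , \label{eq:tetbound}
\end{equation}
where $e(A)$ and $e(C)$ are the fractions of even tetrahedra for Alice and Charlie. A parity argument now suffices to pass the threshold of \eqref{eq:old}.

\begin{proposition}\label{prop:dodeca}
Let Alice and Charlie measure along the ten diagonals of a regular dodecahedron. There are $150$ rotated Bell measurements for Bob such that the correlations \eqref{eq:quantum} have no LHV model when $v_1v_2>37/75$. For equal sources, $v\geq0.7024$ suffices.
\end{proposition}

\textit{Swapping is nonlocal below the projective Bell threshold---}To reach the range \eqref{eq:local} we use all frames, together with a second expression,
\begin{equation}
S^{\mathrm{dip}}_y=3\sum_k\iint(x\cdot n_k)(z\cdot n'_k)\,E_k(x,z)\,dx\,dz . \label{eq:dip}
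\end{equation}
Here $dx$ is the uniform probability measure on the sphere. This is a swapping version of the continuous-setting inequality of Ref.~\cite{Kaszlikowski}, and its quantum value is again $V$.

Expression \eqref{eq:dip} depends on $A$ only through the dipole $d(A)=2\int xA(x)\,dx$. It favours the hemisphere strategies $A(x)=\sgn(\lambda\cdot x)$, for which $|d(A)|=1$. But these make about $65\%$ of all tetrahedra even, and so do badly in \eqref{eq:tetbound}. The central step of our proof extends this observation to every strategy:
\begin{equation}
e(A)\geq3\Bigl(|d(A)|-\frac2\pi\arccos\frac13\Bigr). \label{eq:tradeoff}
\end{equation}
Playing a dipole term against a second term is familiar from the bound of Davie and Reeds on Grothendieck's constant \cite{Reeds}. Here it leads to the Bell inequality
\begin{equation}
\E_y\,S_y\leq0.464,\qquad S_y:=\tfrac25S^{\mathrm{dip}}_y+\tfrac35S^{\mathrm{tet}}_y , \label{eq:bell}
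\end{equation}
where $n$ and $n'$ are independent and uniformly distributed. Discretizing the settings gives our main result.

\begin{theorem}\label{thm:main}
There are finite sets of projective measurements for Alice and Charlie, and a finite set of rotated Bell measurements for Bob, with the following property. Whenever $v_1v_2>0.465$, the correlations obtained from $\varrho_{v_1}\otimes\varrho_{v_2}$ have no LHV model, however the two sources are correlated.
\end{theorem}

Since $0.682^2>0.465$, the theorem applies to equal sources with $0.682\leq v\leq0.6875$. In this range each source is local for all projective measurements, by \eqref{eq:local}. The state left to Alice and Charlie after each of Bob's outcomes is a rotated Werner state of visibility $v^2<1/2$, so it is covered even by Werner's original model \cite{Werner}. The nonlocality appears only in the statistics of all three parties.

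\textit{How much source dependence can be forced when Bob has no input?---}In the causal structure for which $\MBL$ was introduced, Bob makes no choice. We can return to it by letting the sources generate his setting together. Each source distributes a uniformly random classical string along with its Werner state. Bob computes his frames from the inner product of the two strings, and every party includes the strings it received in its output.

Replacing inputs by sources is an idea of Fritz \cite{Fritz}, connected to measurement dependence in Ref.~\cite{Freedom}. In our case Bob's setting must be nearly independent of both response tables jointly. The inner product achieves this because it is a two-source extractor \cite{Chor}.

\begin{theorem}\label{thm:noinput}
There is a swapping experiment with finitely many inputs and outputs, and no input for Bob, in which source $i$ emits $\varrho_{v_i}$ and a classical random string, such that every classical model obeys
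\begin{equation}
\MBL\geq2v_1v_2-0.93 . \label{eq:new}
\end{equation}
Classical models with correlated sources exist whenever $v_1v_2\leq0.6875$.
\end{theorem}

The bound \eqref{eq:new} exceeds \eqref{eq:old} for every $v\geq0.682$. At $v=1/\sqrt2$, where \eqref{eq:old} vanishes, it gives $\MBL\geq0.07$.

\textit{Limits to further improvement---}For $v_1,v_2\leq1/2$, Werner's model lets each source send Bob a classical description of a qubit state. No measurement of his can then reveal source dependence if Alice and Charlie measure projectively. For Bell measurements, independent sources suffice at higher visibilities.

\begin{proposition}\label{prop:models}
Let Alice and Charlie perform arbitrary projective measurements. The correlations \eqref{eq:quantum} have a model with independent sources
(i) for all rotated Bell measurements together, if $V\leq\frac23v_{\mathrm L}^2\approx0.315$;
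(ii) for one fixed Bell measurement, if $V\leq1/\sqrt6\approx0.408$.
\end{proposition}

For equal sources and rotated Bell measurements, the critical visibility therefore lies between $0.561$ and $0.682$.

\textit{Conclusion---}The agreement between the threshold in \eqref{eq:old} and the CHSH threshold is a feature of one particular experiment. By varying the Bell basis, one obtains nonlocality from two Werner states that are individually local for all projective measurements. Without an input for Bob, the same construction forces the sources to be correlated.

Several questions remain open. We do not expect $0.682$ to be optimal, and we have not tried to minimize the number of settings. Our results do not decide whether a single Werner state at this visibility is local for generalized measurements. They also leave open the case of one fixed Bell measurement without classical strings, where the threshold for $V$ with projective outer measurements lies between $1/\sqrt6$ and $1/2$.

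\section{Appendix}

We first bound the classical values of \eqref{eq:tet} and \eqref{eq:dip}, and then prove the trade-off \eqref{eq:tradeoff}. These give the Bell inequality and the two theorems. The last section contains the models of Proposition~\ref{prop:models}.

A \emph{response} is a measurable function $A:S^2\to\{\pm1\}$ with $A(-x)=-A(x)$. For a frame $n$, define $f(A,n),g(A,n)\in\mathbb R^3$ by
\begin{equation*}
f_k(A,n)=\frac14\sum_{t\in\T}t_kA(x_t),\qquad g_k(A,n)=d(A)\cdot n_k .
\end{equation*}
For a unit vector $\lambda$, the variable $\lambda\cdot x$ is uniform on $[-1,1]$. Hence $\int|\lambda\cdot x|\,dx=1/2$ and $|d(A)|\leq1$.

Write $u\circ u'$ for the entrywise product, and let $h(u)=\max_{b\in\T}b\cdot u$. Explicitly,
\begin{equation}
h(u)=\sum_k|u_k|-2\min_k|u_k|\cdot\mathbf 1[u_1u_2u_3<0]. \label{eq:h}
\end{equation}
Suppose that Alice and Charlie use the responses $A$ and $C$. Whatever Bob answers, $S^{\mathrm{tet}}_y$ and $S^{\mathrm{dip}}_y$ are at most
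\begin{align*}
\Phi^{\mathrm{tet}}_y&=h\bigl(f(A,n)\circ f(C,n')\bigr),\\
\Phi^{\mathrm{dip}}_y&=\tfrac34\,h\bigl(g(A,n)\circ g(C,n')\bigr),
\end{align*}
respectively. We put $\Phi_y(A,C)=\frac25\Phi^{\mathrm{dip}}_y+\frac35\Phi^{\mathrm{tet}}_y$.

The functions $1,t_1,t_2,t_3$ are the characters of the group $\T$, so Parseval's identity gives $|f|\leq1$. Also $|g|\leq1$ and $h\geq0$. By Cauchy--Schwarz,
\begin{equation}
0\leq\Phi_y(A,C)\leq1 . \label{eq:range}
\end{equation}

\section{The tetrahedral expression}

Let $O(n')$ be the set of $24$ right-handed frames obtained by permuting the vectors of $n'$ and changing their signs.

\begin{lemma}\label{lem:tet}
Fix $A,C,n,n'$. The average of $\Phi^{\mathrm{tet}}_{(n,n'')}$ over $n''\in O(n')$ is at most $1/2$. It is at most $1/3$ if the tetrahedron of $n$ is even for $A$ and that of $n'$ is even for $C$.
\end{lemma}

\begin{proof}
The eight even sign patterns on $\T$ are the four characters and their negatives. For these, $f$ is zero or a signed coordinate vector. An odd pattern takes some value $\epsilon$ at one $t\in\T$ and $-\epsilon$ at the other three. Then $f=\epsilon t/2$, and $f_1f_2f_3$ has the sign $\epsilon$.

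Since $C(-z)=-C(z)$, we have
\begin{equation*}
\sum_kf_k(C,n')\,n'_k=\frac{\sqrt3}8\sum_{z}z\,C(z),
\end{equation*}
where $z$ runs over the eight vertices $\pm z_t$ of a cube. All frames in $O(n')$ give the same cube. Thus $f(C,n'')$ is the image of $f(C,n')$ under a uniformly random signed permutation of determinant one.

If either vector $f$ vanishes, the average is zero. Three cases remain.

If both tetrahedra are even, the value is $1$ when the two coordinate axes coincide and $0$ otherwise. They coincide with probability $1/3$.

If exactly one is even, the entrywise product has one nonzero entry, of modulus $1/2$. The value is $1/2$.

If both are odd, all three entries have modulus $1/4$. By \eqref{eq:h}, the value is $3/4$ if their product is positive and $1/4$ otherwise. A signed permutation of determinant one multiplies this product by the sign of the underlying permutation. The two values are therefore equally likely, and the average is $1/2$.
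\end{proof}

Let $e(A)$ be the probability that the tetrahedron of a uniformly random frame is even for $A$. The uniform distribution of $n'$ is invariant under the signed permutations above. Hence Lemma~\ref{lem:tet} gives
\begin{equation}
\E_y\,\Phi^{\mathrm{tet}}_y\leq\frac12-\frac{e(A)e(C)}6 . \label{eq:tetavg}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:dodeca}]
The twenty vertices of a regular dodecahedron split into five regular tetrahedra. Fix a right-handed frame for each. Draw $n,n'$ independently and uniformly from these five frames, draw $n''$ uniformly from $O(n')$, and average $S^{\mathrm{tet}}_{(n,n'')}$. Only the ten diagonals occur as settings for Alice and Charlie. Frames $n''$ that differ only by signs define the same Bell basis, so Bob needs at most $5\cdot5\cdot6=150$ measurements.

The vertices form ten antipodal pairs, so the product of all twenty values of a response is $(-1)^{10}=1$. The five tetrahedra therefore cannot all be odd. By Lemma~\ref{lem:tet}, every deterministic strategy scores at most
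\begin{equation*}
\frac12-\frac16\cdot\frac1{25}=\frac{37}{75}.
\end{equation*}
By linearity, so does every LHV model. The quantum value is $V$.
\end{proof}

\section{The dipole expression}

\begin{lemma}\label{lem:dip}
For all responses, $\E_y\Phi^{\mathrm{dip}}_y\leq0.515\,|d(A)|\,|d(C)|$.
\end{lemma}

\begin{proof}
We can write $g(A,n)=|d(A)|\,u$ and $g(C,n')=|d(C)|\,u'$, with $u,u'$ independent and uniform on the sphere. The signs of their coordinates are uniform and independent of the moduli, and $\E|u_k|=1/2$. By \eqref{eq:h},
\begin{equation*}
\E\,h(u\circ u')=\tfrac34-\mu,\qquad\mu:=\E\min_k|u_ku'_k| .
\end{equation*}

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^3$. Their lengths are independent of their directions and have mean $\sqrt{8/\pi}$. So $\mu=\frac\pi8\,\E\min_k|G_kG'_k|$.

Polar coordinates for each pair $(G_k,G'_k)$ give $|G_kG'_k|=\xi_ks_k$. Here $\xi_k$ is exponential with mean one, $s_k$ is the modulus of the sine of a uniform angle, and all six variables are independent. Given the $s_k$, the minimum is exponential with rate $R=\sum_k1/s_k$. Thus $\mu=\frac\pi8\E[1/R]$. By Cauchy--Schwarz,
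\begin{equation*}
\E[1/R]\geq\frac{(\E\sqrt{s_1s_2s_3})^2}{\E[s_1s_2s_3R]}=\frac{(\E\sqrt{s_1})^6}{3\,(2/\pi)^2}.
\end{equation*}
A beta integral gives
\begin{equation*}
\E\sqrt{s_1}=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.7627 .
\end{equation*}
Hence $\mu\geq\frac{\pi^3}{96}(0.7627)^6>0.0635$, and $\frac34(\frac34-\mu)<0.515$.
\end{proof}

\section{A large dipole forces even tetrahedra}

\begin{lemma}\label{lem:tradeoff}
Let $r_0=\frac2\pi\arccos\frac13=0.78365\ldots$ Every response satisfies $e(A)\geq3(|d(A)|-r_0)$.
\end{lemma}

\begin{proof}
Write $d(A)=r\lambda$ with $r\geq0$ and $|\lambda|=1$, and call $\lambda\cdot x$ the height of $x$. Let $H(x)=\sgn(\lambda\cdot x)$, and let $D$ be the indicator function of the set where $A\neq H$. Then
\begin{equation}
1-r=4\int|\lambda\cdot x|\,D(x)\,dx . \label{eq:deficit}
\end{equation}
Take the tetrahedron of a uniformly random frame. Its four heights sum to zero. Almost surely they are nonzero and have distinct moduli.

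\emph{Step 1: the hemisphere.} The function $H$ is not constant on the tetrahedron. Therefore $(\sum_tH(x_t))^2$ equals $4$ if the tetrahedron is odd for $H$, and $0$ otherwise. Two vertices subtend the angle $\theta=\pi-\arccos\frac13$, so their values have correlation $1-2\theta/\pi=r_0-1$. It follows that
\begin{equation}
\Pr[\text{odd for }H]=1+3(r_0-1)=3r_0-2 . \label{eq:hemisphere}
\end{equation}

\emph{Step 2: a pointwise comparison.} If the tetrahedron is odd for $H$, \emph{mark} the vertex whose height has the smallest modulus. Otherwise mark nothing. Put $\omega_t=-1$ if $x_t$ is marked and $\omega_t=1$ if not. We claim that
\begin{equation}
\mathbf 1[\text{odd for }A]\leq\mathbf 1[\text{odd for }H]+\sum_t\omega_tD(x_t). \label{eq:pointwise}
\end{equation}
If the tetrahedron is even for $H$, it can be odd for $A$ only when some $D(x_t)=1$, and the claim holds. If it is odd for $H$, the right-hand side is a nonnegative integer. It is zero only when $A$ and $H$ differ at the marked vertex and at no other. In that case the tetrahedron is even for $A$. This proves \eqref{eq:pointwise}.

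\emph{Step 3: the mean weight.} Condition on the position of one vertex $x_t$. By symmetry we may assume that its height is $\tau>0$. The other three heights are
\begin{equation*}
-\frac\tau3+\frac{2\sqrt2}3\sqrt{1-\tau^2}\,\cos\Bigl(\varphi+\frac{2\pi j}3\Bigr),\quad j=0,1,2,
\end{equation*}
with $\varphi$ uniform.

When the signs split three to one, the single vertex has the height of largest modulus. Hence $x_t$ is marked exactly when two other vertices have height above $\tau$. Vertex $j$ has height above $\tau$ when its cosine exceeds $\sqrt2\,\tau/\sqrt{1-\tau^2}$.

For $\tau\geq1/3$ this threshold is at least $1/2$. The three corresponding arcs of $\varphi$ are then disjoint, so $x_t$ is never marked and the mean of $\omega_t$ is $1\leq3\tau$.

For $\tau\leq1/3$, put
\begin{equation*}
\psi(\tau)=\arcsin\frac{\sqrt2\,\tau}{\sqrt{1-\tau^2}}\in[0,\pi/6].
\end{equation*}
The arcs have length $\pi-2\psi$ and their centres are $2\pi/3$ apart. They have three disjoint pairwise overlaps, each of length $\pi/3-2\psi$. So $x_t$ is marked with probability $\frac12-3\psi/\pi$, and the mean of $\omega_t$ is $6\psi(\tau)/\pi$. This function is convex, being a composition of increasing convex functions. It equals $0$ at $\tau=0$ and $1$ at $\tau=1/3$, so it is at most $3\tau$.

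In both cases,
\begin{equation}
\E[\omega_t\mid x_t]\leq3\,|\lambda\cdot x_t| . \label{eq:weight}
\end{equation}

\emph{Step 4: averaging.} Each vertex is uniform on the sphere. Take the expectation of \eqref{eq:pointwise} and use \eqref{eq:hemisphere}, \eqref{eq:weight} and \eqref{eq:deficit}:
\begin{align*}
1-e(A)&\leq3r_0-2+12\int|\lambda\cdot x|D(x)\,dx\\
&=3r_0-2+3(1-r).
\end{align*}
This is the assertion.
\end{proof}

\section{The Bell inequality}

\begin{proposition}\label{prop:bell}
All responses satisfy $\E_y\Phi_y(A,C)<0.464$.
\end{proposition}

\begin{proof}
Let $r=|d(A)|$ and $r'=|d(C)|$, and write $u_+=\max(u,0)$. Since $e\geq0$, inequality \eqref{eq:tetavg} and Lemmas~\ref{lem:dip} and~\ref{lem:tradeoff} give
\begin{equation*}
\E_y\Phi_y\leq0.3+0.206\,rr'-0.9\,(r-r_0)_+(r'-r_0)_+ .
\end{equation*}
In each variable, the right-hand side is nondecreasing on $[0,r_0]$ and affine on $[r_0,1]$. Its maximum is therefore attained with $r,r'\in\{r_0,1\}$. If one variable equals $r_0$, the value is at most $0.3+0.206\,r_0<0.462$. If both equal $1$, it is $0.506-0.9(1-r_0)^2<0.4639$.
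\end{proof}

This proves \eqref{eq:bell} for every deterministic strategy, and hence for every mixture. Independence of the sources has not been used.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta=1/3000$ and $\varepsilon=\delta/11$. Choose a measurable map $x\mapsto\hat x$ from the sphere to a finite subset of it that moves points by at most $\varepsilon$ and commutes with $x\mapsto-x$. Choose also a measurable map $y\mapsto\hat y$ to a finite set of pairs of frames that moves each frame vector by at most $\varepsilon$. The images are the settings of the experiment.

Define $\hat S_y$ like $S_y$, with the same coefficients, but with $E_k(x,z)$ replaced by the correlator observed for the settings $(\hat x,\hat y,\hat z)$. Then $\E_y\hat S_y$ is a linear function of finitely many probabilities.

Rounding changes each quantum correlator \eqref{eq:quantum} by at most $4\varepsilon$. The moduli of the coefficients of $S_y$ have total weight $\frac25\cdot\frac94+\frac35\cdot3=2.7$. So the quantum value satisfies
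\begin{equation}
\hat S_y\geq V-\delta\qquad\text{for every }y. \label{eq:rounded}
\end{equation}

A deterministic strategy for the finite experiment defines responses $x\mapsto A(\hat x)$ and $z\mapsto C(\hat z)$, for which $\hat S_y\leq\Phi_y$. By Proposition~\ref{prop:bell}, every LHV model has $\E_y\hat S_y<0.464$. This contradicts \eqref{eq:rounded} when $V>0.465$.
\end{proof}

\section{Bilocality without an input for Bob}

\begin{proof}[Proof of Theorem \ref{thm:noinput}]
Keep the finite settings just constructed, and let $m$ be the number of settings of Alice and of Charlie. For each value $\ell$ that $\hat y$ takes with positive probability, let $\hat S_\ell$ and $\Phi_\ell$ be the averages of $\hat S_y$ and $\Phi_y$ conditioned on $\hat y=\ell$.

Choose a prime $P$ and a map $L$ from $\mathbb F_P$ to these values such that, for uniform $w$, the law of $L(w)$ is within total variation distance $\delta$ of the law of $\hat y$. By Proposition~\ref{prop:bell} and \eqref{eq:range},
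\begin{equation}
\frac1P\sum_{w}\Phi_{L(w)}(A,C)\leq0.464+\delta \label{eq:uniformw}
\end{equation}
for all $A,C$. Choose $N$ with $4^mP^{1-N/2}\leq\delta$.

\emph{The experiment.} Along with the Werner states, the first source sends a uniform string $s\in\mathbb F_P^N$ to Alice and Bob. The second sends an independent uniform string $s'$ to Bob and Charlie. Bob performs the rotated Bell measurement $L(s\cdot s')$ and outputs $(b,s,s')$. Alice and Charlie measure as before and output $(a,s)$ and $(c,s')$.

Evaluate $\hat S_{L(s\cdot s')}$ on the correlations conditioned on Bob's reported strings, and let $S$ be the average over those strings. By \eqref{eq:rounded}, $S\geq V-\delta$.

\emph{The lower bound.} Consider a classical model of this experiment. For each of her inputs, Alice's reported string agrees with Bob's with probability one. Bob's output does not depend on her input. Almost surely, her table therefore has the form $\alpha=(s,A)$, with one string $s$ and one of $2^m$ response tables $A$. Likewise $\gamma=(s',C)$. Each string is uniform, since its distribution is observed.

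Put $F(\alpha,\gamma)=\Phi_{L(s\cdot s')}(A,C)$. This bounds the score whatever outcome $b$ Bob reports, and $0\leq F\leq1$. Hence, by \eqref{eq:MBL},
\begin{equation}
S\leq\E_{q^{ac}}F\leq\E_{q^a\otimes q^c}F+\tfrac12\MBL . \label{eq:toproduct}
\end{equation}

We estimate the last expectation by the standard argument for the inner product \cite{Chor}. For $j\neq0$, the matrix with entries $P^{-N/2}e^{2\pi i j\,s\cdot s'/P}$ is unitary. Expand the indicator of $s\cdot s'=w$ in characters. For independent uniform $s,s'$ and functions $\phi,\phi'$ with values in $[0,1]$, this gives
\begin{equation*}
\Bigl|\E\,\phi(s)\phi'(s')\Bigl(\mathbf 1[s\cdot s'=w]-\frac1P\Bigr)\Bigr|\leq P^{-N/2}.
\end{equation*}
Take $\phi(s)=q^a(A|s)$ and $\phi'(s')=q^c(C|s')$. Multiply by $\Phi_{L(w)}(A,C)$ and sum over the $4^mP$ triples $(A,C,w)$. With \eqref{eq:uniformw}, we obtain
\begin{equation*}
\E_{q^a\otimes q^c}F\leq0.464+2\delta .
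\end{equation*}
Inequality \eqref{eq:toproduct} now yields
\begin{equation*}
\MBL\geq2(V-0.464-3\delta)=2V-0.93 .
\end{equation*}

\emph{Existence of a model.} Bob's output $(b,s,s')$ is uniform. Conditioned on it, the outcomes of Alice and Charlie have the distribution
\begin{equation*}
\tfrac14\bigl(1+ac\,V\,x\cdot Qz\bigr),\qquad Q=\sum_kb_k\,n_kn_k'^{\,T}.
\end{equation*}
The matrix $Q$ is orthogonal, so these are the statistics of projective measurements on $\varrho_V$. For $V\leq v_{\mathrm L}$ they have an LHV model by \eqref{eq:local}. It suffices to let both sources carry Bob's output and the hidden variable of that model.
\end{proof}

\section{Models with independent sources}

\begin{proof}[Proof of Proposition \ref{prop:models}]
It is enough to attain the stated values of $V$, since Alice can lower $V$ by sometimes answering with a fair coin. In both models Bob obtains signs $\sigma_k$ from the first source and $\sigma'_k$ from the second. The first source also supplies a uniform index $w\in\{1,2,3\}$, independent of the signs. With $\{i,j,w\}=\{1,2,3\}$, Bob answers
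\begin{equation*}
b_i=\sigma_i\sigma'_i,\qquad b_j=\sigma_j\sigma'_j,\qquad b_w=b_ib_j .
\end{equation*}
Given $w$, every correlator is a product of one expectation for each source.

(i) By \eqref{eq:local}, there are random signs $A(x)$ and $\sigma(u)$, indexed by unit vectors, with $\E A(x)\sigma(u)=v_{\mathrm L}\,x\cdot u$. We may take both to change sign under inversion of their argument. Apply a common uniformly random rotation to the arguments, and multiply both functions by a common uniform sign. All moments of odd order then vanish. For orthogonal $u,u'$, the pairs $(u,u')$ and $(u,-u')$ are related by a rotation, so $\E\sigma(u)\sigma(u')=0$.

Use an independent copy $(C,\sigma')$ for the second source, and set $\sigma_k=\sigma(n_k)$ and $\sigma'_k=\sigma'(n'_k)$. The only correlators that survive are $\langle A_xB^kC_z\rangle$ with $k\neq w$. Averaging over $w$ gives \eqref{eq:quantum} with $V=\frac23v_{\mathrm L}^2$.

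(ii) Use coordinates in Bob's two frames, and let all six signs be independent and uniform. Alice chooses an index $k\neq w$ with probability $p_k(w,x)$ and outputs $\sigma_k\sgn(x_k)$. With the remaining probability she tosses a fair coin. We require
\begin{equation*}
\frac13\sum_{w\neq k}p_k(w,x)=\frac{|x_k|}{\sqrt3}.
\end{equation*}
This is a transportation problem with three supplies of size $1/3$. A single index has demand at most $1/\sqrt3$ and can draw on a supply of $2/3$. Any larger set of indices has demand at most $\sum_k|x_k|/\sqrt3\leq1$ and can draw on the whole supply. By the supply--demand form of Hall's theorem, a solution exists.

Charlie uses a mixture of the functions $\pm\sigma'_k$ and $\sgn(\pm\sigma'_1\pm\sigma'_2\pm\sigma'_3)$, all of which have mean zero. Their correlations with $(\sigma'_1,\sigma'_2,\sigma'_3)$ are the signed coordinate vectors and the points $(\pm\frac12,\pm\frac12,\pm\frac12)$. These are the vertices of the rhombic dodecahedron
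\begin{equation*}
\{u:|u_i|+|u_j|\leq1\text{ for all }i\neq j\},
\end{equation*}
which contains $z/\sqrt2$. So he can arrange that $\E[C\sigma'_k]=z_k/\sqrt2$.

Alice's mean answer is linear in the $\sigma_k$, so $w=k$ contributes nothing to $\langle A_xB^kC_z\rangle$. The other two values of $w$ together give $x_kz_k/\sqrt6$. Every remaining correlator contains a factor of mean zero. This is \eqref{eq:quantum} with $V=1/\sqrt6$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Zukowski} M. \.Zukowski, A. Zeilinger, M. A. Horne, and A. K. Ekert, Phys. Rev. Lett. \textbf{71}, 4287 (1993).
\bibitem{BGP} C. Branciard, N. Gisin, and S. Pironio, Phys. Rev. Lett. \textbf{104}, 170401 (2010).
\bibitem{BRGP} C. Branciard, D. Rosset, N. Gisin, and S. Pironio, Phys. Rev. A \textbf{85}, 032119 (2012).
\bibitem{CKBG} R. Chaves, R. Kueng, J. B. Brask, and D. Gross, Phys. Rev. Lett. \textbf{114}, 140403 (2015), arXiv:1411.4648.
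\bibitem{Polynomial} R. Chaves, Phys. Rev. Lett. \textbf{116}, 010402 (2016).
\bibitem{Review} A. Tavakoli, A. Pozas-Kerstjens, M.-X. Luo, and M.-O. Renou, Rep. Prog. Phys. \textbf{85}, 056001 (2022).
\bibitem{GisinMei} N. Gisin, Q. Mei, A. Tavakoli, M.-O. Renou, and N. Brunner, Phys. Rev. A \textbf{96}, 020304 (2017).
\bibitem{Andreoli} F. Andreoli, G. Carvacho, L. Santodonato, R. Chaves, and F. Sciarrino, New J. Phys. \textbf{19}, 113020 (2017).
\bibitem{EJM} A. Tavakoli, N. Gisin, and C. Branciard, Phys. Rev. Lett. \textbf{126}, 220401 (2021).
\bibitem{Star} A. Tavakoli, M.-O. Renou, N. Gisin, and N. Brunner, New J. Phys. \textbf{19}, 073003 (2017).
\bibitem{Designolle} S. Designolle, G. Iommazzo, M. Besan\c{c}on, S. Knebel, P. Gel\ss, and S. Pokutta, Phys. Rev. Research \textbf{5}, 043059 (2023).
\bibitem{Hirsch} F. Hirsch, M. T. Quintino, T. V\'ertesi, M. Navascu\'es, and N. Brunner, Quantum \textbf{1}, 3 (2017).
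\bibitem{Sen} A. Sen(De), U. Sen, \v{C}. Brukner, V. Bu\v{z}ek, and M. \.Zukowski, Phys. Rev. A \textbf{72}, 042310 (2005).
\bibitem{Networks} D. Cavalcanti, M. L. Almeida, V. Scarani, and A. Ac\'in, Nat. Commun. \textbf{2}, 184 (2011).
\bibitem{Palazuelos} C. Palazuelos, Phys. Rev. Lett. \textbf{109}, 190401 (2012).
\bibitem{Teleportation} D. Cavalcanti, A. Ac\'in, N. Brunner, and T. V\'ertesi, Phys. Rev. A \textbf{87}, 042104 (2013).
\bibitem{Broadcast} J. Bowles, F. Hirsch, and D. Cavalcanti, Quantum \textbf{5}, 499 (2021).
\bibitem{Third} D. Cavalcanti, R. Rabelo, and V. Scarani, Phys. Rev. Lett. \textbf{108}, 040402 (2012).
\bibitem{Elegant} N. Gisin, arXiv:quant-ph/0702021.
\bibitem{Mermin} N. D. Mermin, Phys. Rev. Lett. \textbf{65}, 3373 (1990); A. Peres, Phys. Lett. A \textbf{151}, 107 (1990).
\bibitem{Kaszlikowski} D. Kaszlikowski and M. \.Zukowski, Phys. Rev. A \textbf{61}, 022114 (2000).
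\bibitem{Reeds} A. M. Davie, unpublished note (1984); J. A. Reeds, \emph{A new lower bound on the real Grothendieck constant}, manuscript (1991).
\bibitem{Werner} R. F. Werner, Phys. Rev. A \textbf{40}, 4277 (1989).
\bibitem{Fritz} T. Fritz, New J. Phys. \textbf{14}, 103001 (2012).
\bibitem{Freedom} R. Chaves \emph{et al.}, PRX Quantum \textbf{2}, 040323 (2021).
\bibitem{Chor} B. Chor and O. Goldreich, SIAM J. Comput. \textbf{17}, 230 (1988).
\end{thebibliography}

\end{document}
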